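# Superiorization step sizes and the best possible rate of the perturbed proximal gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Inertial and superiorized proximal gradient algorithms add, before step $n$, a perturbation of norm at most a prescribed number $\beta_n$. We study the smallest worst-case error that any choice of such perturbations can give after $N$ steps. The problems are convex and composite, the Hilbert space is infinite-dimensional, the information is first-order, and the step sizes lie in $[0,2/L]$. Here $L$ is the smoothness constant, and $R$ will denote a bound on the initial distance to a solution.

For **every** sequence $(\beta_n)$, we bound this error from both sides by constant multiples of $LR^2/S^2$. The number $S$ is the least value of $\sum|I|^{1/2}$ over partitions of the steps into intervals $I$ whose interior perturbation sums satisfy $\sum\beta(I)^{2/3}\le\varrho^{2/3}$. The lower bound uses $\varrho=R/16$ and the upper bound uses $\varrho=C_\varepsilon N^\varepsilon R$, for any $\varepsilon>0$. When $n\beta_n$ is nonincreasing, we obtain finer bounds with a sharp constant in the exponent. For $\beta_n=cR/(n\sqrt{\ln n})$, the optimal rate exponent is $\max\{1,8c^2/(1+4c^2)\}$.

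**Keywords** Composite optimization · Proximal gradient algorithm · Inertial algorithm · Superiorization methodology · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K10

## 1 Introduction

Let $H$ be an infinite-dimensional real Hilbert space. We consider the composite problem

$$\min_{x\in H}\ \Phi(x):=\psi(x)+\varphi(x). \tag{1}$$

**Assumption 1** The function $\psi$ is convex with $L$-Lipschitz gradient, and $\varphi$ is proper, convex and lower semicontinuous. The starting point $x_1\in\operatorname{dom}\varphi$ is within distance $R$ of a minimizer $x^*$.

The proximal gradient algorithm iterates $T_\lambda=\mathbf{prox}_{\lambda\varphi}(\mathrm{Id}-\lambda\nabla\psi)$, where we put $T_0=\mathrm{Id}$. With $\lambda=1/L$, its error after $N$ steps is $O(LR^2/N)$. The inertial methods of Nesterov [1] and Beck and Teboulle [2] achieve $O(LR^2/N^2)$.

In the superiorization methodology of Censor et al. [3], a basic algorithm is steered by perturbations whose sizes are prescribed and whose directions are free. Guo and Cui [4] applied it to a viscosity proximal gradient algorithm. Pakkaranang, Kumam, Berinde and Suleiman [5] added inertia in order to gain speed. Their iteration can be written as

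$$\theta_n=x_n+\zeta_n(x_n-x_{n-1})+b_nv_n,\qquad x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)T_{\lambda_n}\theta_n. \tag{2}$$

Here $f$ is a contraction, $(v_n)$ is bounded, $(b_n)$ is summable, and the inertial term is clipped to a length $o(\alpha_n)$. They report faster signal recovery in experiments, but give no rate.

Both terms added to $x_n$ in (2) are perturbations of prescribed size. This raises the question of how much speed a given sequence of sizes can buy when the directions are chosen as well as possible.

**Definition 1** Let $\beta=(\beta_n)_{n\ge2}\subset[0,\infty]$. A *$\beta$-method* starts from $\theta_1=x_1$ and iterates

$$x_{n+1}=T_{\lambda_n}\theta_n,\quad \theta_{n+1}=x_{n+1}+p_{n+1},\qquad 0\le\lambda_n\le 2/L,\quad \|p_{n+1}\|\le\beta_{n+1}. \tag{3}$$

It *visits* $\theta_1,x_2,\theta_2,\dots,\theta_N,x_{N+1}$ and then outputs a point $\hat x$. Each choice may depend on $N,L,R,\beta,\varphi,x_1$, on a random seed, and on the values and gradients of $\psi$ at the points visited so far. We put

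$$\mathcal E_N(\beta)=\inf_{\beta\text{-methods}}\ \sup\ \frac{\mathbb E\,\Phi(\hat x)-\min\Phi}{LR^2},$$

where the supremum is over all problems satisfying Assumption 1.

The analyses in [6–8] give conditions under which an already accelerated method survives perturbations. Reem and De Pierro [7] also suggest using perturbations actively to gain speed. Martin and Belgioioso [9] learn summable perturbations to improve average performance, and Liu [10] studies terminal and periodic extrapolation. To our knowledge, $\mathcal E_N(\beta)$ has not been characterized for general $\beta$.

Our main result does this for arbitrary sequences, up to constants in the error and a factor $N^\varepsilon$ in the sizes. For an integer interval $I=\{a,\dots,b\}$, let $\beta(I)=\beta_{a+1}+\dots+\beta_b$, so that the perturbation opening the interval is not counted. Define

$$S_N(\beta,\varrho)=\min\Big\{\sum_I|I|^{1/2}:\ \sum_I\beta(I)^{2/3}\le\varrho^{2/3}\Big\}, \tag{4}$$

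where the minimum is over partitions of $\{1,\dots,N\}$ into intervals. Then $\sqrt N\le S_N\le N$. Theorems 1 and 2 show that, for every $\varepsilon>0$,

$$\frac{1}{1536\,S_N(\beta,R/16)^2}\ \le\ \mathcal E_N(\beta)\ \le\ \frac{C_\varepsilon}{S_N(\beta,C_\varepsilon N^\varepsilon R)^2}. \tag{5}$$

The method attaining the upper bound knows $N$ and $R$ and uses adaptive step sizes, some of them zero.

For example, suppose that the steps are divided into $K$ equal runs, with an unrestricted perturbation between runs. This gives the order $1/(NK)$. Allowing further perturbations of size $O(N^{\varepsilon}R/(N\sqrt K))$ inside the runs improves the order to $1/N^2$, although their total size may tend to zero.

Sequences close to $1/n$ need a finer description. Put $B_{k,N}=\sum_{k<n\le N}\beta_n$ and

$$F_N(a)=\max\Big\{N,\ \min_{1\le k\le N}k^2\exp\big(aB_{k,N}^2/R^2\big)\Big\}.$$

When $n\beta_n$ is finite and nonincreasing, Theorems 3 and 4 give

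$$\frac{c_\varepsilon}{F_N(2+\varepsilon)}\le\mathcal E_N(\beta)\le\frac{C_\varepsilon}{F_N(2-\varepsilon)},\qquad 0<\varepsilon<1. \tag{6}$$

This upper bound is attained by the last iterate of a simple algorithm with constant step $1/L$, which knows neither $N$ nor $R$.

Several ingredients come from earlier work. Smoothed maxima of affine functions are classical hard instances [11, 12]. The exponent $2/3$ occurs in the ball-oracle complexity of Carmon et al. [13], and (5) can be viewed as a nonuniform, multiscale relative of that result. Lemma 2 is an accelerated proximal point step [14, 15] with momentum damping as in [16]. The energy in Theorem 3 has the form used in [17]. Square roots of logarithms also occur in path-length bounds for quadratics [18] and in nested convex body chasing [19].

Section 2 collects the tools. Section 3 contains the algorithms, the four theorems and an application. Section 4 evaluates the bounds in three examples, and Sect. 5 concludes.

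## 2 Preliminaries

By rescaling, we take $L=R=1$ in this section, in Definition 3, in Algorithm 3.1 and in all proofs. We write $X$ for the closure of $\operatorname{dom}\varphi$, $P_X$ for the projection onto $X$, and $\mathbb B(\xi,r)$ for a closed ball. The points $\theta_n$ and $x_{n+1}$ are said to have *time* $n$.

**Lemma 1** ([2, Lemma 2.3], [20, Chap. 23]) *For $\theta\in H$, $u\in\operatorname{dom}\varphi$ and $0<\lambda\le1$,*

$$\lambda\big(\Phi(T_\lambda\theta)-\Phi(u)\big)+\tfrac12\|T_\lambda\theta-u\|^2\le\tfrac12\|\theta-u\|^2. \tag{7}$$

*If $\theta\in X$, then $\lambda\mapsto T_\lambda\theta$ is continuous on $[0,1]$.*

**Definition 2** A triple $(y,z,A)\in\operatorname{dom}\varphi\times X\times(0,\infty)$ is a *certificate at $\xi\in X$*, with *slack* $E\ge0$, if

$$A\big(\Phi(y)-\Phi(u)\big)+\tfrac12\|z-u\|^2+E\le\tfrac12\|\xi-u\|^2\qquad\forall u\in\operatorname{dom}\varphi. \tag{8}$$

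**Lemma 2** *Let $(y,z,A)$ be a certificate at $\xi$ with slack $E$.*

(i) *For $0<\gamma\le1$, the triple $(y,\xi+\gamma(z-\xi),\gamma A)$ is a certificate at $\xi$ with slack $\frac12\gamma(1-\gamma)\|z-\xi\|^2$.*

(ii) *Let $0<\tau<1$ and $\theta=(1-\tau)y+\tau z$. Let $(y',z',A')$ be a certificate at $\theta$ with $A'\le2A\tau^2/(1-\tau)$. Put $b=A'/(2\tau^2)$ and*

$$A^+=A+\tau b,\qquad y^+=\frac{(A-(1-\tau)b)y+by'}{A^+},\qquad z^+=P_X\Big(z+\frac{z'-\theta}{2\tau}\Big). \tag{9}$$

*Then $(y^+,z^+,A^+)$ is a certificate at $\xi$ with slack $E+\|z'-\theta\|^2/(8\tau^2)$.*

*Proof* For (i), multiply (8) by $\gamma$ and use the identity for the squared norm of a convex combination.

For (ii), apply (i) with $\gamma=\frac12$ to $(y',z',A')$ and test the result at $(1-\tau)y+\tau u$. Divide by $\tau^2$, and use convexity of $\Phi$ and nonexpansiveness of $P_X$. This gives

$$b\big(\Phi(y')-(1-\tau)\Phi(y)-\tau\Phi(u)\big)+\tfrac12\|z^+-u\|^2+\frac{\|z'-\theta\|^2}{8\tau^2}\le\tfrac12\|z-u\|^2 .$$

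Add (8). Since $A\ge(1-\tau)b$, convexity of $\Phi$ finishes the proof. □

For the lower bounds, take $\varphi=0$ and $x_1=0$. Fix *heights* $h_1\ge\dots\ge h_J>0$, *radii* $r_j>0$ and a tolerance $\iota$ such that

$$\sum_jr_j^2\le1,\qquad h_J\le r_J^2/4,\qquad 0<\iota\le1/4. \tag{10}$$

For orthonormal vectors $u_1,\dots,u_J$, put $\sigma_j=h_j/r_j$ and

$$\ell_j(x)=h_j-\sigma_j\langle u_j,x\rangle,\qquad g_j=\max\{0,\ell_1,\dots,\ell_j\},\qquad \psi_j(x)=\min_y\big\{g_j(y)+\tfrac12\|y-x\|^2\big\}.$$

Each $\psi_j$, including $\psi_0=0$, satisfies Assumption 1 and attains its minimum $0$ at $\sum_{i\le j}r_iu_i$. Moreover,

$$-\nabla\psi_j(x)=\mathbf{prox}_{g_j}x-x\in\operatorname{conv}\{0,\sigma_1u_1,\dots,\sigma_ju_j\}, \tag{11}$$

and therefore

$$\psi_j(x)\ge g_j(\mathbf{prox}_{g_j}x)\ge\ell_i(x)-\sigma_i^2\qquad(i\le j). \tag{12}$$

Define the nested sets $H=U_1\supset U_2\supset\dots\supset U_J$ by

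$$U_j=\{x:\ \ell_i(x)-\sigma_i^2\le(1+\iota)h_j\ \text{ for all }i<j\}.$$

The next lemma says that a method cannot discover $u_j$ before it enters $U_j$.

**Lemma 3** *For every $\beta$-method there are orthonormal $u_1,\dots,u_J$ and an event of probability at least $\frac12$ on which its run on $\psi_J$ has the following properties.*

(i) *For each $j$, every visited point $P$ up to and including the first one in $U_j$ satisfies $|\langle u_j,P\rangle|\le\iota r_j$.*

(ii) *If $U_J$ is not visited, then $\psi_J(\hat x)\ge h_J/2$.*

(iii) *Let $v$ be a linear combination of vectors $u_j$ with $\sigma_j\le\sigma$. If $P$ has time $s$ and $P'$, visited no earlier, has time $t$, then*

$$\langle v,P'\rangle_+\le\langle v,P\rangle_++\|v\|\big(B_{s,t}+2(t-s+1)\sigma\big).$$

(iv) *Let $j<J$ and $I=\{a,\dots,b\}$. Suppose that $U_j$ is not visited before $\theta_a$ and that*

$$\sigma_j\beta(I)+3|I|\sigma_j^2+2\iota h_j<h_j-h_{j+1}.$$

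*Then $U_{j+1}$ is not visited at any time $\le b$.*

*Proof* An orthonormal sequence converges weakly to zero. Hence we can choose distinct members $u_1,u_2,\dots$ of such a sequence successively with the following property. With probability at least $1-1/(2J)$, the bound $|\langle u_j,P\rangle|\le\iota r_j$ holds for all visited points and outputs of the runs on $\psi_0,\dots,\psi_{j-1}$. We use the same seed in all runs and intersect these $J$ events.

Let $P\notin U_j$ be visited in the run on $\psi_{j-1}$, and let $y=\mathbf{prox}_{g_{j-1}}P$. By (11) and (12), for $i\ge j$,

$$\ell_i(y)=\ell_i(P)\le(1+\iota)h_j<g_{j-1}(y).$$

Thus $g_J(y)=g_{j-1}(y)$. Since $g_J\ge g_{j-1}$, we also have $y=\mathbf{prox}_{g_J}P$. So $\psi_J$ and $\psi_{j-1}$ have the same value and gradient at $P$.

The two runs therefore agree up to and including their first point in $U_j$. If there is no such point, their outputs agree too. This proves (i). In case (ii), it gives $\psi_J(\hat x)\ge(1-\iota)h_J-\sigma_J^2\ge h_J/2$, by (10) and (12).

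By (11), a gradient step changes $\langle v,\cdot\rangle$ by at most $2\sigma\|v\|$, which proves (iii). In case (iv), (i) and (iii) give $\langle u_j,P\rangle\le\iota r_j+\beta(I)+2|I|\sigma_j$ for every point $P$ with time in $I$. Hence $\ell_j(P)-\sigma_j^2>(1+\iota)h_{j+1}$. Earlier points lie outside $U_j\supset U_{j+1}$. □

## 3 Main results

We first describe what a group of consecutive steps can accomplish inside a ball.

**Definition 3** An interval $I=\{a,\dots,b\}$ has *power* $(\varrho,s)$ if, for every finite $r\in(0,\varrho]$, there is a deterministic rule for choosing $\lambda_a,\dots,\lambda_b\in[0,1]$ and $p_{a+1},\dots,p_b$ in (3) with the following property. On every problem, and from every $\theta_a=\xi\in X$, it produces a certificate $(y,z,A)$ at $\xi$ such that

$$y,\ x_{b+1}\in\mathbb B(\xi,2r),\qquad\text{and}\qquad A\ge s^2\ \text{ or }\ \|z-\xi\|\ge r .$$

Every interval has power $(\infty,|I|^{1/2})$, by the following *plain rule*. Take unperturbed steps with $\lambda_n=1$. If a step would leave the open ball of radius $r$ about $\xi$, shorten it so that it ends on the sphere, and use $\lambda_n=0$ afterwards. Summing (7) gives a certificate in which $A=\sum\lambda_n$, $z$ is the last point, and $y=A^{-1}\sum\lambda_nx_{n+1}$.

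Call subintervals $I_1<\dots<I_J$ of $I\setminus\{a\}$ *$\varrho$-separated* if, with $I_0=\{a\}$,

$$\sum_{\max I_{j-1}<n\le\min I_j}\beta_n\ge4\varrho\qquad(1\le j\le J).$$

---

**Algorithm 3.1: Nested inertial proximal gradient algorithm**

**Initialization:** Take $\varrho$-separated subintervals $I_j$ with powers $(\varrho',s_j)$. Take $r\le\varrho$, $\bar\tau\in(0,1]$ and $\bar s>0$. Apply the plain rule with radius $r$ on $\{a\}$ to obtain a certificate $(y,z,A)$ at $\xi=\theta_a$. Set $j=1$.

**Step 1:** If $A\ge\bar s^2$, or $\|z-\xi\|\ge r$, or $j>J$, return $(y,z,A)$ and use $\lambda_n=0$, $p_n=0$ for the rest of $I$.

**Step 2:** Let $\tau^*\in(0,1)$ solve $2A\tau^2/(1-\tau)=s_j^2$. Put

$$\tau=\min\{\tau^*,\bar\tau\},\qquad\bar A=2A\tau^2/(1-\tau),\qquad\theta=(1-\tau)y+\tau z.$$

Use perturbations along a segment, with zero step sizes in between, to arrive at $\theta_{\min I_j}=\theta$.

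**Step 3:** Run the rule of $I_j$ with radius $r'=\min\{\varrho',\tau r/2\}$, obtaining $(y',z',A')$. If $A'>\bar A$, scale this certificate by Lemma 2(i) so that $A'=\bar A$.

**Last step:** Update $(y,z,A)$ by (9), increase $j$ by one, and go to Step 1.

---

The second algorithm is intended for regular sequences. It stores the momentum that it is not yet allowed to use.

**Assumption 2** The sequence $(n\beta_n)_{n\ge2}$ is finite and nonincreasing.

---

**Algorithm 3.2: Proximal gradient algorithm with stored momentum**

**Initialization:** Take $\eta\in(0,\frac12]$. Put $x_2=T_{1/L}x_1$, $w_2=0$, $A_2=1$ and $n=2$.

**Step 1:** Let $m_n$ be the largest $m\in[0,\sqrt{A_n/\eta}\,]$ such that $\frac{m}{A_n+m}\|w_n\|\le\beta_n$. Put $\tau_n=m_n/(A_n+m_n)$.

**Step 2:** Put $p_n=\tau_nw_n$, $\theta_n=x_n+p_n$ and $x_{n+1}=T_{1/L}\theta_n$.

**Last step:** Put

$$w_{n+1}=w_n-p_n+\eta(m_n-1)(x_{n+1}-\theta_n),\qquad A_{n+1}=A_n+1-\eta+\eta m_n.$$

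Increase $n$ by one and go to Step 1.

---

**Theorem 1** *For every $N$ and every sequence $\beta$,*

$$\mathcal E_N(\beta)\ge\frac1{1536\,S_N(\beta,R/16)^2}.$$

*Proof* Let $I_1<\dots<I_m$ attain $S=S_N(\beta,1/16)$, and put

$$\tau_j=\tfrac12\big(|I_j|^{1/2}/S+(16\beta(I_j))^{2/3}\big).$$

Then $\sum\tau_j\le1$, $|I_j|\le4S^2\tau_j^2$ and $\beta(I_j)\le(2\tau_j)^{3/2}/16$. Take $J=m+1$, $h=1/(384S^2)$, $\iota<\min_j\tau_j/16$, and

$$h_j=h\Big(1+\sum_{i=j}^m\tau_i\Big),\qquad r_j^2=\tau_j/2\ \ (j\le m),\qquad r_J^2=1/2 .$$

Condition (10) holds. For $j\le m$ we have $\sigma_j^2\le8h^2/\tau_j$, so

$$\sigma_j\beta(I_j)+3|I_j|\sigma_j^2+2\iota h_j\le\tfrac12h\tau_j+\tfrac14h\tau_j+4\iota h<h\tau_j=h_j-h_{j+1}.$$

Apply Lemma 3(iv) successively to $I_1,\dots,I_m$. It shows that $U_J$ is not visited. By Lemma 3(ii), the expected error is at least $h/4$. □

**Theorem 2** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $N$ and every sequence $\beta$,*

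$$\mathcal E_N(\beta)\le\frac{C_\varepsilon}{S_N(\beta,C_\varepsilon N^\varepsilon R)^2}.$$

*This bound is attained by a deterministic method with step sizes in $[0,1/L]$, built from the plain rule and at most $\lceil3/\varepsilon\rceil$ levels of Algorithm 3.1.*

*Proof* **Step 1:** We show that Algorithm 3.1 is well defined, and that $y$ and the current iterate lie in $\mathbb B(\xi,2r)$ after each round.

This holds after the initialization. If a new round begins, then $\|z-\xi\|<r$, so $\|\theta-\xi\|\le2r-\tau r$. The distance to be travelled is thus at most $4r$, which separation allows. The rule of $I_j$ ends within $2r'\le\tau r$ of $\theta$, hence in $\mathbb B(\xi,2r)$. Finally, (9) gives

$$y^+=\frac{Ay+\tau b\,\big(z+(y'-\theta)/\tau\big)}{A+\tau b},$$

which is a convex combination of two points of $\mathbb B(\xi,2r)$.

**Step 2:** We measure the progress made in a round.

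Call a round a *success* if $A'=\bar A$, and a *failure* otherwise. In a failure, $A'<\bar A\le s_j^2$, so $\|z'-\theta\|\ge r'$. By Lemma 2, the slack then grows by at least

$$\frac{r'^2}{8\tau^2}\ge\min\Big\{\frac{\varrho'^2}{8\bar\tau^2},\frac{r^2}{32}\Big\}.$$

Taking $u=y$ in (8) shows that the slack never exceeds $2r^2$. Hence

$$\#\{\text{failures}\}\le\max\{16\varrho^2\bar\tau^2/\varrho'^2,\ 64\}. \tag{13}$$

The weight $A$ never decreases, and a success gives $A^+=A/(1-\tau)$. For a success with $\tau=\tau^*$, we have $\tau^2A^+=s_j^2/2$, so

$$\sqrt{A^+}-\sqrt A\ge\tfrac12\tau\sqrt{A^+}\ge s_j/3. \tag{14}$$

Any other success increases $\ln A$ by at least $\bar\tau$.

**Step 3:** We prove two composition rules. Suppose that $I$ contains $\varrho$-separated subintervals $I_1,\dots,I_J$.

(a) The interval $I$ has power $\big(\varrho,\frac1{128}\sum_j|I_j|^{1/2}\big)$.

(b) Suppose that each $I_j$ has power $(\varrho',s)$, that $\varrho=Q^{3/2}\varrho'$ with $Q\ge1$, and that $J\ge4Q(32+\ln N)$. Then $I$ has power $(\varrho,\min\{Js/6,N\})$.

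In each case, let $\bar s$ be the asserted second coordinate. By Step 1, it suffices to exclude a run that ends with $A<\bar s^2$ and $\|z-\xi\|<r$. Such a run starts with $A=1$ and performs all $J$ rounds.

For (a), take $s_j=|I_j|^{1/2}$, $\varrho'=\infty$ and $\bar\tau=1$. If some $s_j\ge\bar s$, the plain rule on $I$ already suffices. Otherwise the failures, of which there are at most $64$, account for at most half of $\sum s_j$. Then (14) gives $\sqrt A\ge\frac16\sum s_j$, a contradiction.

For (b), take $\bar\tau=1/Q$. By (13), there are at most $64Q$ failures. Since $1\le A<N^2$, at most $2Q\ln N$ successes have $\tau<\tau^*$. So (14) applies to at least $J/2$ rounds, and $\sqrt A\ge Js/6$, again a contradiction.

**Step 4:** We find a nested structure in an arbitrary sequence.

Put $\omega=32(32+\ln N)$, and fix $M\ge\omega$ and $\kappa>0$. Define

$$\mu(I)=\min\sum_{I'}\big(\beta(I')^{2/3}+\kappa|I'|^{1/2}\big),$$

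where the minimum is over partitions of $I$ into intervals $I'$. This quantity is subadditive under concatenation. We claim that, for every integer $d\ge0$,

$$\mu(I)\ge m,\quad0<m\le\kappa\min\{M^d,N\}\quad\Longrightarrow\quad I\text{ has power }\Big(\frac14\Big(\frac m{M\omega^d}\Big)^{3/2},\ \frac{m}{1536^d\kappa}\Big). \tag{15}$$

For $d=0$, the plain rule suffices. Let $d\ge1$ and $m'=m/M$. The radius $\varrho$ asserted in (15) satisfies $4\varrho\le m'^{3/2}$.

Partition $I$ from left to right into $I_1,\dots,I_J$. Close the current interval as soon as both

$$\mu(I_j)\ge m'\qquad\text{and}\qquad\beta(I_j)\ge m'^{3/2} \tag{16}$$

hold, or when $I$ is exhausted. Then (16) holds for $j<J$. Hence the intervals with even index are $\varrho$-separated, and so are those with odd index at least $3$.

Deleting the last element of $I_j$ leaves either the empty set or an interval that violates (16). A singleton has $\mu=\kappa$, so in either case $\mu(I_j)\le m'+2\kappa|I_j|^{1/2}$. Therefore

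$$m\le Jm/M+2\kappa\sum_j|I_j|^{1/2}.$$

Suppose that $J<M/2$. Then $\sum|I_j|^{1/2}\ge m/(4\kappa)$. A third of this sum is carried by $I_1$, by the even intervals, or by the remaining odd intervals. The plain rule or rule (a) gives power $(\varrho,m/(1536\kappa))$.

Suppose that $J\ge M/2$. Then at least $M/4-1\ge M/8$ even indices are smaller than $J$. Apply the induction hypothesis to these intervals, with $m'$ and $d-1$. Rule (b) applies with $Q=M/\omega$, because $M/8=4Q(32+\ln N)$. It gives a second coordinate of at least

$$\min\Big\{\frac{m}{48\cdot1536^{d-1}\kappa},\,N\Big\}\ge\frac m{1536^d\kappa}.$$

This proves (15).

**Step 5:** We deduce the error bound. Put

$$d=\lceil3/\varepsilon\rceil,\qquad M=\omega N^{1/d},\qquad\Lambda=12(M\omega^d)^{3/2},\qquad S=S_N(\beta,\Lambda),$$

and let $m=\Lambda^{2/3}$ and $\kappa=m/S$. By (4), every partition of $\{1,\dots,N\}$ has $\sum\beta(I)^{2/3}>m$ or $\sum|I|^{1/2}\ge S$. Hence $\mu(\{1,\dots,N\})\ge m$. Since $m/\kappa=S\le N\le M^d$, (15) gives this interval the power $(3,1536^{-d}S)$.

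Run its rule from $x_1$ with $r=3$. Taking $u=x^*$ in (8) gives $\|z-x^*\|\le1$, so $\|z-x_1\|\le2<r$. Consequently $A\ge1536^{-2d}S^2$, and

$$\Phi(y)-\Phi(x^*)\le\frac1{2A}\le\frac{1536^{2d}}{2S^2}.$$

We output $y$. Since $\Lambda\le C_\varepsilon N^\varepsilon$ and $S_N(\beta,\cdot)$ is nonincreasing, the theorem follows. □

**Theorem 3** *Under Assumptions 1 and 2, Algorithm 3.2 satisfies, for every $N\ge1$,*

$$\Phi(x_{N+1})-\min\Phi\le\frac{8LR^2}{\eta^3F_N\big(2(1-\eta)^3\big)}.$$

*In particular, $\eta=\varepsilon/6$ gives the upper bound in (6).*

*Proof* **Step 1:** We show that the energy

$$E_n=A_n\Delta_n+\tfrac12\|x_n+w_n-x^*\|^2+\tfrac{1-\eta}{2\eta}\|w_n\|^2,\qquad\Delta_n=\Phi(x_n)-\Phi(x^*),$$

satisfies

$$(1-\eta)\|p_n\|^2\le(E_n-E_{n+1})\ln(A_{n+1}/A_n). \tag{17}$$

Drop the index $n$ from $m,\tau,w,p,A$. Put $G=\theta_n-x_{n+1}$ and $a=1-\eta+\eta m$. Then

$$x_{n+1}+w_{n+1}=x_n+w-aG,\qquad w_{n+1}=(1-\tau)w-\eta(m-1)G.$$

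We use the identities

$$a+(1-\eta)(m-1)=m,\qquad m(1-\tau)w=Ap,\qquad a^2+\eta(1-\eta)(m-1)^2=1-\eta+\eta m^2.$$

They show that the two quadratic terms of the energy change in total by

$$-a\langle G,\theta_n-x^*\rangle-A\langle G,p\rangle+\tfrac{1-\eta+\eta m^2}2\|G\|^2-\tfrac{1-\eta}\eta\tau\big(1-\tfrac\tau2\big)\|w\|^2 .$$

Inequality (7) at $u=x^*$ and at $u=x_n$, with weights $a$ and $A$, gives

$$A_{n+1}\Delta_{n+1}-A\Delta_n\le a\langle G,\theta_n-x^*\rangle+A\langle G,p\rangle-\tfrac{A+a}2\|G\|^2.$$

Since $\eta m^2\le A$, we obtain $E_n-E_{n+1}\ge\frac{1-\eta}\eta\tau(1-\frac\tau2)\|w\|^2$. Now (17) follows from

$$\frac{\eta\tau}{1-\tau/2}=\frac{\eta m}{A+m/2}\le\ln\Big(1+\frac{\eta m}A\Big)\le\ln\frac{A_{n+1}}A,$$

where we used $\ln(1+t)\ge t/(1+t/2)$ for $t\ge0$.

By (7), $E_2\le\frac12$. So $\Delta_{N+1}\le1/(2A_{N+1})$. Summing (17) with the Cauchy–Schwarz inequality also gives

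$$A_{N+1}\ge A_{k+1}\exp\Big(2(1-\eta)\Big(\sum_{k<n\le N}\|p_n\|\Big)^2\Big)\qquad(1\le k\le N). \tag{18}$$

**Step 2:** We bound $A_{N+1}$ from below.

Call step $n$ *full* if $m_n=\sqrt{A_n/\eta}$. A full step increases $\sqrt{A_n}$ by at least $\sqrt\eta/2$. At every other step, $\|p_n\|=\beta_n$.

Let $k\le N$ be the largest index with $A_{k+1}\ge\eta^3k^2/4$; the index $1$ qualifies. For $k<n\le N$, at most $\eta n$ of the steps up to $n$ are full. Hence at least $(1-\eta)(n-2k)_+$ steps in $(k,n]$ are not full. Since $\beta$ is nonincreasing, summation by parts gives

$$\sum_{k<n\le N}\|p_n\|\ge(1-\eta)B_{k',N},\qquad k'=\min\{2k,N\}.$$

By (18), $A_{N+1}\ge\frac{\eta^3}{16}k'^2\exp\big(2(1-\eta)^3B_{k',N}^2\big)$. Also $A_{N+1}\ge(1-\eta)N$. These two estimates prove the theorem. □

**Theorem 4** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathcal E_N(\beta)\ge c_\varepsilon/F_N(2+\varepsilon)$ for all $N$ and all $\beta$ satisfying Assumption 2.*

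*Proof* Choose $\delta\in(0,1)$ with $2(1+\delta)/(1-\delta)^3\le2+\varepsilon$. We work on the event of Lemma 3.

**Step 1:** We compute the cost of crossing a block.

Given $q\in(0,1)$ and $m\in\mathbb N$, put $D=m\ln(1/q)$. A *block* of height $\bar h$ and radius $\varrho$ consists of indices $j,\dots,j+m-1$ with radii $r=\varrho/\sqrt m$, such that $h_{j+l}=\bar hq^l$ for $0\le l\le m$.

We show that $q$, $m$ and $\gamma>0$ can be chosen, depending only on $\delta$, so that the following holds. If $U_j$ and $U_{j+m}$ are first visited at times $s$ and $t$, and if $\iota\le\gamma$ and $t\bar h\le\gamma\varrho^2$, then

$$B_{s,t}\ge(1-\delta)\varrho\sqrt{D/2}. \tag{19}$$

Let $P_i$ be the first visited point in $U_{j+i}$, and let $n_i$ be its time. Below, $O(\gamma)$ has constants depending only on $q$ and $m$. The numbers $\sigma_{j+l}$, $l<m$, are at most $\gamma mr/t$. So the definition of $U_{j+i}$ gives

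$$\langle u_{j+l},P_i\rangle\ge r\big(1-q^{i-l}-O(\gamma)\big)\qquad(0\le l<i\le m).$$

Put $v_0=0$, $v_{i+1}=qv_i+u_{j+i}$ and $V_i=\langle v_i,P_i\rangle_+$. Then $\|v_i\|\le(1-q^2)^{-1/2}$ and

$$V_i\ge r\big(\pi_i-O(\gamma)\big),\qquad\pi_i:=\sum_{l=1}^iq^{l-1}(1-q^l)\ \longrightarrow\ \frac1{1-q^2}\quad(i\to\infty).$$

Lemma 3(i) and (iii) give

$$V_{i+1}\le qV_i+(1-q^2)^{-1/2}B_{n_i,n_{i+1}}+rO(\gamma).$$

Sum over $0\le i<m$, and use $\varrho\sqrt{D/2}=rm\sqrt{\frac12\ln(1/q)}$. We obtain

$$\frac{B_{s,t}}{\varrho\sqrt{D/2}}\ge\frac{(1-q)\sqrt{1-q^2}}{\sqrt{\frac12\ln(1/q)}}\cdot\frac1m\sum_{i=1}^m\pi_i-O(\gamma).$$

As $m\to\infty$, the main term tends to $\big(\frac{2(1-q)}{(1+q)\ln(1/q)}\big)^{1/2}$, which tends to $1$ as $q\to1$. Choosing $q$, then $m$, then $\gamma$ proves (19).

**Step 2:** We construct a timetable.

Fix $k\le N$, and put $B=B_{k,N}$ and $M=1+\lfloor2B^2/((1-\delta)^3D)\rfloor$. Define

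$$\mathcal B(t)=\int_k^t\beta_{\lceil s\rceil}\,ds,\qquad\mathcal H(t)=\int_0^t\frac{ds}{\lceil s\rceil}.$$

For $0\le i<M$, let $t_i$ be the least $t\ge k$ with $\mathcal B(t)=iB/M$, and let $t_M=N$. By Assumption 2, $\mathcal B$ is a concave function of $\mathcal H$. Hence $\mathcal H(t_i)\le(1-\frac iM)\mathcal H(k)+\frac iM\mathcal H(N)$. Since $\ln t\le\mathcal H(t)\le1+\ln t$ for $t\ge1$,

$$t_i\le e\,k^{1-i/M}N^{i/M}.$$

For a constant $c>0$, put

$$F=\max\{N,k^2e^{(1+\delta)MD}\},\qquad h=c/F,\qquad\bar h_i=he^{(M-i+1)D},\qquad\varrho_i^2=\frac{1-\delta}M+\frac{t_i\bar h_i}\gamma .$$

Then $t_i\bar h_i\le ce^{D+1}e^{-\delta(M-i)D}$. We can therefore fix $c\le\delta/72$, depending only on $\delta$, so that $\sum_{i=1}^M\varrho_i^2\le1-2\delta/3$.

**Step 3:** We assemble the instance from three parts, in this order:

- $k$ indices with $r_j^2=\delta/(3k)$ and $h_j=\bar h_1(2-(j-1)/k)$;
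- $M$ blocks with heights $\bar h_i$ and radii $\varrho_i$;
- a final index $J$ with $h_J=h$ and $r_J^2=\delta/3$.

Take $\iota<\min\{\gamma,1/(8k)\}$. Then (10) holds. Since $k^2\bar h_1\le c$, for $j\le k$ we have

$$3\sigma_j^2+2\iota h_j\le36k\bar h_1^2/\delta+4\iota\bar h_1<\bar h_1/k=h_j-h_{j+1}.$$

Let $s_i$ be the time of the first visit to $U_{k+1+im}$, with $s_i=\infty$ if there is none. Lemma 3(iv), applied to the singletons $\{1\},\dots,\{k\}$, gives $s_0>k=t_0$.

Suppose that $s_{i-1}>t_{i-1}$ but $s_i\le t_i$. Then $s_i\bar h_i\le\gamma\varrho_i^2$. So (19) and the choice of $M$ give

$$\frac BM\ge B_{s_{i-1},s_i}\ge\sqrt{\frac{(1-\delta)^3D}{2M}}>\frac BM,$$

a contradiction. By induction $s_M>N$, so $U_J$ is not visited and the expected error is at least $c/(4F)$.

Finally, $(1+\delta)MD\le2D+(2+\varepsilon)B^2$. Taking $k$ to be a minimizer in the definition of $F_N(2+\varepsilon)$ completes the proof. □

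**Remark 1** Theorems 1 and 4 remain true if the step in (3) is replaced by $x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)T_{\lambda_n}\theta_n$, with any $\alpha_n\in[0,1]$ and $f(x)=\rho x$, $0\le\rho<1$. The form of the step enters only through Lemma 3(iii), and multiplying a point by a number in $[0,1]$ cannot increase $\langle v,\cdot\rangle_+$. This includes the choice $f(x)=x/2$ used in the experiments of [5].

### 3.1 Application to signal recovery

For the LASSO, $\psi(x)=\frac12\|\mathcal Ax-b\|^2$ and $\varphi(x)=\mu\|x\|_1$ with $\mu>0$. Take $x_1=0$. Since $\mu\|x^*\|_1\le\Phi(0)$, Assumption 1 holds with $L=\|\mathcal A\|^2$ and $R=\|b\|^2/(2\mu)$.

The proofs of Theorems 2 and 3 do not use the dimension of $H$, so both upper bounds apply. An iteration of Algorithm 3.2 costs one gradient and one soft-thresholding. With $\beta_n=R/(n\sqrt{\ln n})$, the computation in Corollary 3 below bounds its error by $O(N^{-\alpha})$ for any $\alpha<8/5$, provided $\eta$ is small enough. These sizes are $o(1/n)$, which is the restriction placed on inertia in [5] when $\alpha_n=1/(n+1)$. The lower bounds concern the whole class (1), and we do not claim them for the LASSO.

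## 4 Examples

The first example shows that rare large perturbations make very small ones useful.

**Corollary 1** *Let $K$ divide $N$. Put $\beta_n=\infty$ when $N/K$ divides $n-1$, and $\beta_n=b<\infty$ otherwise.*

(i) *If $b\le R/(16N\sqrt K)$, then $\mathcal E_N(\beta)\asymp1/(NK)$.*

(ii) *If $b\ge3C_\varepsilon N^\varepsilon R/(N\sqrt K)$, with $C_\varepsilon$ from Theorem 2, then $\mathcal E_N(\beta)\asymp_\varepsilon1/N^2$.*

*Proof* Every partition admissible in (4) refines the partition into $K$ runs of length $N/K$, so $S_N\ge\sqrt{NK}$. In case (i), the partition into runs is itself admissible for $\varrho=1/16$.

In case (ii), a refinement with $J$ intervals satisfies

$$\sum_I\beta(I)^{2/3}\ge\frac{b(N-J)}{(bN/K)^{1/3}}=\Big(1-\frac JN\Big)(bN\sqrt K)^{2/3}.$$

So admissibility for $\varrho=C_\varepsilon N^\varepsilon$ forces $J\ge N/2$, and hence $S_N\ge N/2$. Apply Theorems 1 and 2. □

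The second example identifies $2/3$ as the critical summability exponent for budgets of polynomial size.

**Corollary 2** *Fix $p,b>0$. Then*

$$\inf\Big\{\mathcal E_N(\beta):\sum_{n\le N}(\beta_n/R)^p\le N^b\Big\}=N^{-\alpha+o(1)},\qquad\alpha=\begin{cases}\min\{2,\,1+\frac{2b}{2-3p}\},&p<2/3,\\ 2,&p\ge2/3.\end{cases}$$

*Proof* Theorem 1 always gives a lower bound of order $N^{-2}$. For $p<2/3$, define $t$ by $N^bt^{2/3-p}=16^{-2/3}$, and start a new interval at each $n$ with $\beta_n>t$. This partition is admissible for $\varrho=1/16$ and has $J=O(N^{2b/(2-3p)})$ intervals. Since $S_N^2\le NJ$, the lower bound follows.

For the upper bound, fix $0<\kappa<\alpha-1$. Put $K=\lfloor N^\kappa\rfloor$, $n_0=\lfloor N/K\rfloor$ and $\varrho=C_\varepsilon N^\varepsilon$. Let $d(j)$ be the largest power of two dividing $j$. Set

$$\beta_{jn_0+1}=\varrho\,(8d(j)/K)^{3/2}\qquad(1\le j<K),$$

and set all other entries to zero. For small $\varepsilon$ and large $N$,

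$$\sum\beta_n^p=O\big(\varrho^pK^{(1-3p/2)_+}\ln N\big)\le N^b.$$

Among $l$ consecutive positive integers, one has $d(j)>l/2$. So if $\beta(I)$ counts $l$ nonzero entries, then $\beta(I)^{2/3}\ge4l\varrho^{2/3}/K$. An admissible partition therefore counts at most $K/4$ of them, and each of the others opens an interval.

Hence at least $K/2-1$ of the runs $\{(j-1)n_0+1,\dots,jn_0\}$ are unions of intervals of the partition. It follows that $S_N(\beta,\varrho)\ge(K/2-1)\sqrt{n_0}$. Theorem 2 gives the error $O(N^{-1-\kappa})$, and we let $\kappa\uparrow\alpha-1$. □

The third example locates the onset of acceleration for regular sequences.

**Corollary 3** *Let $\beta_n=cR/(n\sqrt{\ln n})$ with $c>0$. Then*

$$\mathcal E_N(\beta)=N^{-\max\{1,\ 8c^2/(1+4c^2)\}+o(1)}.$$

*The exponent exceeds $1$ exactly when $c>1/2$. For $c<1/2$ we have $\mathcal E_N(\beta)\asymp1/N$, although $\sum\beta_n=\infty$.*

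*Proof* Uniformly in $k$, we have $B_{k,N}=2c(\sqrt{\ln N}-\sqrt{\ln k})+O(1)$. Writing $k=N^{u^2}$, the inner minimum in $F_N(a)$ is $N^{e(a)+o(1)}$, where

$$e(a)=\min_{0\le u\le1}\{2u^2+4ac^2(1-u)^2\}=\frac{4ac^2}{1+2ac^2}.$$

Let $\varepsilon\downarrow0$ in (6). If $c<1/2$, then $F_N(2\pm\varepsilon)=N$ for small $\varepsilon$ and large $N$. □

**Remark 2** The factor $N^\varepsilon$ in Theorem 2 cannot be replaced by $o(\sqrt{\ln N})$. Take $c=1/4$ in Corollary 3, so that $\mathcal E_N\asymp1/N$. An admissible partition with $J$ intervals satisfies $B_{J,N}\le\sum\beta(I)\le\varrho$. For $\varrho=o(R\sqrt{\ln N})$, this forces $J=N^{1-o(1)}$, and hence $S_N=N^{1-o(1)}$.

## 5 Conclusions

The partition problem (4) describes the speed that an arbitrary sequence of perturbation sizes can give to the proximal gradient algorithm, up to constants in the error and a factor $N^\varepsilon$ in the sizes. For nonincreasing $n\beta_n$, (6) gives the sharp constant in the exponent, and Algorithm 3.2 comes arbitrarily close to it.

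These results concern function values; we make no claim about convergence of the iterates under nonsummable perturbations. We leave open the smallest factor that can replace $N^\varepsilon$, and whether Theorem 2 holds with the constant step $1/L$.
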